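\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\title{The quadrature surface problem for a convex plate:\\
existence threshold, critical angle and convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quadrature surface problem in $\R^N$, $N\ge2$, with boundary
gradient $k$ and a source of constant density $a$ on a convex body $C$ of a
hyperplane. For a segment in the plane, Barkatou gave the existence criterion
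$a>2k$. We determine all the sets $C$ for which this criterion is valid: they
are those whose tangent cones have harmonic exponent at most $3/2$. In $\R^3$
this means that no corner of $C$ is sharper than $120^\circ$. For every other
$C$ there is a strictly larger threshold. We then show that any solution is
unique, symmetric and convex, with an analytic boundary whose principal
curvatures are all positive.
\end{abstract}

{\small\noindent{\bf Keywords:} Quadrature surface, Maximum principle,
Critical angle, Convexity, Continuity method.}

\section{Introduction}

Let $k>0$ and let $\mu$ be a nonzero positive measure with compact support in
$\R^N$, $N\ge2$. The quadrature surface problem $QS(\mu,k)$ asks for a bounded
open set $\Omega$, containing the convex hull of the support of $\mu$, and a
function $u$ such that
\[
\left\{\begin{array}{rl}
-\Delta u=\mu&\text{in }\Omega,\\
u=0&\text{on }\partial\Omega,\\
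|\nabla u|=k&\text{on }\partial\Omega.
\end{array}\right.
\]
Solutions are understood in the classical sense: $\Omega$ is of class $C^2$, the
equation holds in the sense of distributions, and $u$ is $C^1$ up to
$\partial\Omega$.

Shahgholian \cite{sh} proved that the inner normals of a solution meet the
convex hull of the support of $\mu$, and that a convex solution contains every
other solution. Gustafsson and Shahgholian \cite{gs} constructed weak solutions
by minimization, studied their geometry and regularity, and showed that they
cover the support of $\mu$ when $\mu$ is concentrated enough.

The model case of a constant density $a$ on the segment
$[-1,1]\times\{0\}\subset\R^2$ has been treated several times. As reported in
\cite{ba}, the sufficient condition $a>24\pi k$ coming from \cite{gs} was
lowered to $a>3.92k$ by Barkatou and Khatmi \cite{bk}. Theorem 3.1 of Barkatou
\cite{ba} states that a solution exists if and only if
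\begin{equation}\label{crit}
a>2k.
\end{equation}
Theorem 3.2 of that paper gives symmetry and analyticity for a minimizing
domain, assuming some regularity and the absence of certain circular arcs in its
boundary.

Condition \eqref{crit} says that the mass of the source exceeds $k$ times the
perimeter of the convex hull of its support. The same criterion was stated for
all nonnegative $L^2$ sources in \cite{ba2}. Barkatou, Khatmi and El Morsalani
\cite{bkm} recently disproved it with a non-uniform density on a ball of $\R^3$.
They also located a gap in the comparison of nested minimizers on which it
rested. The proof in \cite{ba} uses a comparison of the same kind, so we do not
rely on it.

Our aim is to decide when \eqref{crit} is the right condition, in every
dimension, for a constant density on a convex body $C$ of a hyperplane. The
answer depends only on the tangent cones of $C$ (Theorem \ref{T1}). The
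criterion holds for the segment and for every $C$ of class $C^1$. In $\R^3$ it
holds for the regular hexagon, and it fails for every convex polygon with at
most five sides. We also prove that the solution is always strictly convex
(Theorem \ref{T2}). In the plane, this adds convexity and uniqueness to the
conclusions of \cite{ba}, with no assumption on circular arcs. To our knowledge,
neither the critical angle nor the convexity has been obtained before.

We construct the solution by deforming a ball, and two facts keep the
deformation from breaking down. The first is an inequality for an
inf-convolution of $u$ (Lemma \ref{key}). It keeps the free boundary away from
$C$ and is the main new ingredient. The second is that the Hessian of $u$ keeps
exactly one positive eigenvalue. Here we borrow the strategy of Kulczycki
\cite{ku} and of Li and Shi \cite{ls} for the torsion function of the
half-Laplacian, together with a result going back to Lewy and to Gleason and
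Wolff \cite{gw}. Finally, a conical barrier excludes solutions with $a$ close to
$2k$ when $C$ has a sharp corner.

\section{Preliminary results}

Put $n=N-1$, write $X=(x,y)\in\R^n\times\R$, and identify $\R^n$ with
$\{y=0\}$. Let $\omega$ be the area of $S^{N-1}$ and $E$ the fundamental
solution of $-\Delta$, so that $\nabla E(X)=-X/(\omega|X|^N)$.

\begin{definition}
A \emph{plate} is a compact convex set $C\subset\R^n$ whose interior $C^\circ$
in $\R^n$ is nonempty. Its \emph{rim} is $\Gamma=C\setminus C^\circ$. We denote
by $\delta_C$ the $n$-dimensional measure on $C$ and set $U_C=E*\delta_C$. A
plate is \emph{smooth} if $\Gamma$ is $C^\infty$ with positive principal
curvatures. For $N=2$, every plate is a segment and counts as smooth.
\end{definition}

\begin{definition}
For $z\in\Gamma$, let $\Sigma_z$ be the set of $\theta\in S^{n-1}$ such that
$z+t\theta\in C^\circ$ for some $t>0$. For $n\ge2$ this is a Lipschitz domain of
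the sphere. Let $\lambda(z)$ be its first Dirichlet eigenvalue. The
\emph{exponent} $\gamma(z)$ is the positive root of
$\gamma(\gamma+n-2)=\lambda(z)$. For $n=1$, the set $\Sigma_z$ is a point,
$\lambda(z)=0$ and $\gamma(z)=1$.
\end{definition}

Thus $\gamma(z)=1$ where $\Gamma$ has a tangent plane, and
$\gamma(z)=\pi/\alpha$ at a corner of angle $\alpha$ when $N=3$. The inequality
$\gamma(z)\le3/2$ means that
\[
\lambda(z)\le\Lambda:=\tfrac32\left(n-\tfrac12\right).
\]

Dividing $u$ by $k$ and setting $b=a/(2k)$, we reduce $QS(a\delta_C,k)$ to
\[
P(C,b):=QS(2b\,\delta_C,1).
\]
If $(\Omega,u)$ solves $P(C,b)$, then $(t\Omega,tu(\cdot/t))$ solves $P(tC,b)$.
Since $u$ would vanish on a component of $\Omega$ that misses $C$, the set
$\Omega$ is connected and $u>0$ in $\Omega$. We extend $u$ by zero; it is then
continuous on $\R^N$. Green's formula gives
\begin{equation}\label{per}
|\partial\Omega|=2b\,|C|.
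\end{equation}

We use the following theorem, due to Caffarelli \cite{ca} (see also
\cite[Theorem 1.2]{ds}) and Kinderlehrer and Nirenberg \cite{kn}.
\begin{itemize}
\item[(R)] Let $u\ge0$ be a continuous viscosity solution, in a ball, of
$\Delta u=0$ in $\{u>0\}$ and $|\nabla u|=1$ on $\partial\{u>0\}$. If $\{u>0\}$
is one side of a Lipschitz graph, then this graph is analytic and $u$ is smooth
up to it.
\end{itemize}
In particular, every solution has an analytic boundary. Let $\nu$ be its outer
normal, $\kappa_1,\dots,\kappa_n$ its principal curvatures, and
$H=\sum\kappa_i$. In a principal frame, a function $f$ that is constant on
$\partial\Omega$ satisfies $f_i=0$ and $f_{ij}=f_\nu\kappa_i\delta_{ij}$ for
$i,j\le n$. Apply this to $u$ and to $|\nabla u|^2/2$, using $u_\nu=-1$ and
$\Delta u=0$. We get, on $\partial\Omega$,
\begin{equation}\label{bd}
D^2u=\diag(-\kappa_1,\dots,-\kappa_n,H),\quad
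u_{\nu ii}=\kappa_i^2+H\kappa_i,\quad
u_{\nu\nu\nu}=-|\kappa|^2-H^2.
\end{equation}

The first lemma is Lavrent'ev's classical dilation argument.

\begin{lemma}\label{comp}
Let $(\Omega_i,u_i)$ solve $P(C_i,b_i)$, $i=1,2$, with $C_1\subset C_2$ and
$b_1\le b_2$. Then $\Omega_1\subset\Omega_2$. In particular, $P(C,b)$ has at
most one solution, which is invariant under every isometry of $\R^N$ preserving
$C$.
\end{lemma}

\begin{proof}
Take the origin in $C_1$. Let $t\ge1$ be the least number such that
$\overline\Omega_1\subset s\Omega_2$ for all $s>t$. Then
$\Omega_1\subset t\Omega_2$. If $t>1$, these two sets have a common boundary
point. The function $tu_2(\cdot/t)-u_1$ is superharmonic in $\Omega_1$,
nonnegative on $\partial\Omega_1$, and vanishes with its gradient at that point.
By Hopf's lemma it vanishes in $\Omega_1$, so $\Omega_1=t\Omega_2$. Then
\eqref{per} gives $b_1|C_1|=t^nb_2|C_2|$, which is impossible.
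\end{proof}

Consequently $u+b|y|$ is even in $y$ and harmonic near $C^\circ$. Hence
$u_y(x,0^+)=-b$ on $C^\circ$, and the Hessian of $u$ extends analytically across
$C^\circ$. We denote by $D^2u$ this extension to
$\overline\Omega\setminus\Gamma$. In $\Omega\setminus\Gamma$ it is locally the
Hessian of a harmonic function. In the same way, $D^2U_C$ is defined on
$\R^N\setminus\Gamma$.

The continuation of mean convex quadrature surfaces was studied by Onodera
\cite{on}. We need the following version. Its proof uses a known change of
unknown that avoids a loss of derivatives; compare \cite{fmw}.

\begin{lemma}\label{pert}
Let $(\Omega,u)$ solve $QS(\mu,1)$, with $\Omega$ convex. Let $\mu_j$ be
positive measures, supported in a fixed compact convex set $K\subset\Omega$,
that converge weakly to $\mu$. For large $j$ there are a solution
$(\Omega_j,u_j)$ of $QS(\mu_j,1)$ and a diffeomorphism
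$T_j:\overline\Omega\to\overline\Omega_j$ such that
\begin{equation}\label{conv}
T_j\to\mathrm{id},\qquad (u_j-E*\mu_j)\circ T_j\to u-E*\mu
\qquad\text{in }C^2(\overline\Omega).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $K$, and a smooth vector
field $\xi$ equal to $\nu$ on $\partial\Omega$ and to $0$ near the support of
$\chi$. Fix $0<\alpha<1$. For small $\phi\in C^{2,\alpha}(\overline\Omega)$, let
$T_\phi=\mathrm{id}+\phi\,\xi$ and define $u_\phi$ on $T_\phi(\overline\Omega)$
by
\[
u_\phi\circ T_\phi=u+\phi\,(1+\xi\cdot\nabla u).
\]
Then $u_\phi=0$ on $T_\phi(\partial\Omega)$, and $u_\phi=u+\phi$ near the
support of $\chi$. The map
\[
\mathcal F(\phi)=\Big((\Delta u_\phi+\mu)\circ T_\phi,\
\tfrac12\big(1-|\nabla u_\phi|^2\circ T_\phi\big)\big|_{\partial\Omega}\Big)
\in C^{0,\alpha}(\overline\Omega)\times C^{1,\alpha}(\partial\Omega)
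\]
is smooth near $0$, because its components are smooth functions of
$(X,\phi,\nabla\phi,D^2\phi)$ and of $(X,\phi,\nabla\phi)$ respectively. Also
$\mathcal F(0)=0$. For smooth $\phi$ we have $u_{t\phi}=u+t\phi+O(t^2)$, so
\eqref{bd} gives
\[
\mathcal F'(0)\phi=(\Delta\phi,\ \phi_\nu+H\phi).
\]
Since $H\ge0$ and $H\not\equiv0$, this Robin operator is an isomorphism.

The functions $f_j=E*(\mu_j-\mu)$ tend to $0$, with all derivatives, locally
uniformly outside $K$. The inverse function theorem gives $\phi_j\to0$ with
\[
\mathcal F(\phi_j)=(-2\nabla\chi\cdot\nabla f_j-f_j\Delta\chi,\ 0).
\]
Then $T_j=T_{\phi_j}$ and $u_j=u_{\phi_j}+\chi f_j$ have the required
properties.
\end{proof}

Plates always converge in the Hausdorff sense. Note that if
$(C_j,b_j)\to(C,b)$ and \eqref{conv} holds, then $(D^2u_j)\circ T_j\to D^2u$
locally uniformly in $\overline\Omega\setminus\Gamma$. Near $C^\circ$, this
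follows from the convergence of the harmonic functions $u_j+b_j|y|$.

\begin{lemma}\label{cpt}
Let $(C_j,b_j)\to(C,b)$, where $C$ is a plate and $b>0$. Suppose that
$P(C_j,b_j)$ has a convex solution $(\Omega_j,u_j)$ and that
\begin{equation}\label{gap}
\liminf_{j\to\infty}\dist(C,\R^N\setminus\Omega_j)>0.
\end{equation}
Then $P(C,b)$ has a convex solution $(\Omega,u)$, and \eqref{conv} holds.
\end{lemma}

\begin{proof}
For large $j$, the convex sets $\Omega_j$ contain a fixed ball and have bounded
perimeter by \eqref{per}. They are therefore uniformly bounded, and a
subsequence converges to a convex open set $\Omega\supset C$.

By \eqref{gap} and the boundary conditions, the harmonic functions
$u_j-2b_jU_{C_j}$ and their gradients are uniformly bounded on
$\partial\Omega_j$, hence in $\Omega_j$. So the $u_j$ are uniformly Lipschitz
away from $C$. A further subsequence converges locally uniformly in
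$\R^N\setminus C$ to a function $u$ that vanishes outside $\Omega$, with
$u-2bU_C$ harmonic in $\Omega$. In particular $\{u>0\}=\Omega$.

Viscosity solutions are stable under uniform convergence together with Hausdorff
convergence of the free boundaries. Thus $|\nabla u|=1$ on $\partial\Omega$ in
the viscosity sense. As $\Omega$ is convex, (R) shows that $(\Omega,u)$ is a
classical solution. Lemma \ref{pert} and uniqueness then give \eqref{conv} for
the whole sequence.
\end{proof}

The exponent $3/2$ enters through the identity
\begin{equation}\label{id}
\Delta(g^{3/2})=\tfrac34\,g^{-1/2}\big(2g\Delta g+|\nabla g|^2\big).
\end{equation}

\begin{lemma}\label{key}
Let $(\Omega,u)$ solve $P(C,b)$, and let $p>q>0$ satisfy $p-q>1$ and $p+q<b$.
There is a continuous function $g:C^\circ\to(0,\infty)$ such that
\begin{enumerate}
\item[(i)] $g(x)\le p\,|X-x|^2/y$ for every $X=(x',y)\notin\Omega$ with $y>0$;
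\item[(ii)] $-\Delta(g^{3/2})\ge3pq\,g^{-1/2}$ in $C^\circ\subset\R^n$, in the
sense of distributions.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>0$, the function
\[
F(t,y)=\frac{(t-py)(t-qy)}{t}=t-(p+q)y+pq\,\frac{y^2}{t}
\]
has positive $t$-derivative for $t>\sqrt{pq}\,y$. Define $v\ge py$ on $\{y>0\}$
by $F(v,y)=u$. Then $v$ is continuous, smooth in $\Omega\cap\{y>0\}$, equal to
$py$ outside $\Omega$, and
\[
u+py\le v\le u+(p+q)y.
\]
For $x\in C^\circ$ and $X=(x',y)$ with $y>0$, set
\[
\Phi(x,X)=v(X)\,\frac{|X-x|^2}{y^2},\qquad g(x)=\inf_X\Phi(x,X).
\]
Property (i) is immediate.

\smallskip
\emph{Step 1: the infimum is attained and $g$ is continuous.}
Since $u_y(x,0^+)=-b<-(p+q)$, the choice $X=(x,y)$ with $y$ small gives
$g(x)<u(x,0)$.

Suppose that $x_j\to x$ and $\limsup\Phi(x_j,X_j)\le g(x)$. From
$\Phi(x_j,X_j)\ge p|X_j-x_j|^2/y_j$ we see that $(X_j)$ is bounded, and that
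$X_j\to(x,0)$ along any subsequence on which $y_j\to0$. On such a subsequence we
would have $\Phi(x_j,X_j)\ge u(X_j)\to u(x,0)>g(x)$, a contradiction. So $(X_j)$
stays in a compact subset of $\{y>0\}$.

Taking $x_j=x$ shows that the infimum is attained, hence positive. As an infimum
of continuous functions, $g$ is upper semicontinuous. Taking for $X_j$ a
minimizer for $x_j$ then shows that $g$ is also lower semicontinuous.

\smallskip
\emph{Step 2: every minimizer $X_0$ lies in $\Omega$.}
Let $\phi(X)=g(x)y^2/|X-x|^2$, so that $v\ge\phi$ with equality at $X_0$. If
$X_0\notin\Omega$, then $\phi(X_0)=py_0$, and near $X_0$
\[
u\ge F(\phi,y)=\Big(1-\frac{qy}{\phi}\Big)\,\frac{y}{|X-x|^2}\,
\big(g(x)y-p|X-x|^2\big).
\]
At $X_0$, the first two factors equal $1-q/p$ and $p/g(x)$. The third vanishes,
and its gradient has length $g(x)$. So the right side vanishes at $X_0$ with a
gradient of length $p-q>1$. This contradicts the bound
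$u(X)\le(1+o(1))|X-X_0|$, which holds for every $X_0\notin\Omega$.

\smallskip
\emph{Step 3: the differential inequality.}
Let $\varphi\in C^2$ touch $g$ from below at $x_0$, and let $X_0$ be a minimizer
for $x_0$. Near $(x_0,X_0)$ we have
\begin{equation}\label{two}
\varphi(x)\,\frac{y^2}{|X-x|^2}\le v(X),
\end{equation}
with equality at $(x_0,X_0)$. Write $X_0-x_0=\rho\theta$, where
$\theta=(\theta',c)$ is a unit vector and $0<c\le1$. Let
$S=I-2\theta\otimes\theta$. Equality and the first order conditions in
\eqref{two} give, at $(x_0,X_0)$,
\begin{equation}\label{first}
v=c^2\varphi,\qquad \nabla\varphi=-\frac{2\varphi}{\rho}\,\theta',\qquad
\frac{y\nabla v}{v}-e_N=Se_N.
\end{equation}

We couple the variations of $x$ and $X$ through the reflection $S$, as in the
method of Ishii and Lions \cite{il}. For $i\le n$, take $x=x_0+te_i$ and
$X=X_0+tSe_i$. Then $X-x$ remains parallel to $\theta$, so $y^2/|X-x|^2=c^2$,
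and \eqref{two} gives
\[
c^2\varphi_{ii}\le D^2v(Se_i,Se_i).
\]
Next take $x=x_0$ and $X=X_0+t\rho\,Se_N$. Then
\[
\frac{y^2}{|X-x_0|^2}=1-|\theta'|^2\frac{(1-2ct)^2}{1-2ct+t^2}
=c^2+|\theta'|^2(2ct+t^2)+O(t^3),
\]
and therefore
\[
\frac{|\nabla\varphi|^2}{2\varphi}=\frac{2\varphi|\theta'|^2}{\rho^2}
\le D^2v(Se_N,Se_N).
\]
The vectors $Se_1,\dots,Se_N$ form an orthonormal basis. Adding the inequalities
gives
\begin{equation}\label{sum}
c^2\Delta\varphi+\frac{|\nabla\varphi|^2}{2\varphi}\le\Delta v(X_0).
\end{equation}

By Step 2, $u=F(v,y)$ is harmonic near $X_0$, that is,
\[
\Big(1-pq\,\frac{y^2}{v^2}\Big)\Delta v
+\frac{2pq}{v}\,\Big|\frac{y\nabla v}{v}-e_N\Big|^2=0.
\]
The coefficient of $\Delta v$ lies in $(0,1)$. With \eqref{first}, we obtain
$\Delta v(X_0)\le-2pq/v\le-2pq/\varphi$. So \eqref{sum} implies
$\Delta\varphi<0$, hence $\Delta\varphi\le c^2\Delta\varphi$, and finally
\[
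2\varphi\Delta\varphi+|\nabla\varphi|^2\le-4pq\quad\text{at }x_0.
\]
By \eqref{id}, (ii) holds in the viscosity sense. Its right side is continuous,
so it also holds in the sense of distributions.
\end{proof}

We now turn to the Hessian of $u$.

\begin{definition}
A symmetric $N\times N$ matrix is \emph{Lorentzian} if it has one positive and
$N-1$ negative eigenvalues. A solution of $P(C,b)$ is \emph{Lorentzian} if
$\Omega$ is convex and $D^2u$ is Lorentzian at every point of
$\overline\Omega\setminus\Gamma$.
\end{definition}

By \eqref{bd}, all principal curvatures of a Lorentzian solution are positive.
The next lemma is the form of the Lewy--Gleason--Wolff theorem \cite{gw} that we
need. We include the computation for completeness.

\begin{lemma}\label{GW}
If $f$ is harmonic and $D^2f$ is Lorentzian in an open set, then
$\log|\det D^2f|$ is superharmonic there.
\end{lemma}

\begin{proof}
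At a given point, assume $D^2f=\diag(\lambda_1,\dots,\lambda_N)$ with
$\lambda_N>0$. Then
\[
-\Delta\log|\det D^2f|=\sum_{i,j,l}\frac{f_{ijl}^2}{\lambda_i\lambda_j}.
\]
A set of three distinct indices contributes
$2f_{ijl}^2(\lambda_i+\lambda_j+\lambda_l)/(\lambda_i\lambda_j\lambda_l)$. This
is nonnegative, because $\sum\lambda_i=0$ and only $\lambda_N$ is positive. The
other terms add up to $\sum_lQ_l$, where, for fixed $l$,
\[
Q_l=s_l^2+\sum_{i\ne l}(1+2m_i)s_i^2,\qquad
s_i=\frac{f_{iil}}{\lambda_i},\quad m_i=\frac{\lambda_i}{\lambda_l}.
\]
Harmonicity gives $\sum_{i\ne l}m_i=-1$ and $s_l=-\sum_{i\ne l}m_is_i$.

If $l=N$, the numbers $w_i=-m_i$, $i<N$, are positive with sum $1$, and
\[
Q_N=\sum_{i<j<N}w_iw_j\Big(\frac{s_i^2}{w_i}+\frac{s_j^2}{w_j}-(s_i-s_j)^2\Big).
\]
Each term is nonnegative by the Cauchy--Schwarz inequality, as $w_i+w_j\le1$.

If $l<N$, let $\sum'$ run over $i\ne l,N$ and put $m=\sum'm_i$. These $m_i$ are
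positive, and $m_N=-1-m$. With $Z=s_l^2+\sum'(1+2m_i)s_i^2$, the Cauchy--Schwarz
inequality gives
\[
(1+m)^2s_N^2=\Big(s_l+{\sum}'m_is_i\Big)^2
\le Z\Big(1+{\sum}'\frac{m_i^2}{1+2m_i}\Big)\le Z\,\frac{(1+m)^2}{1+2m}.
\]
Hence $Q_l=Z-(1+2m)s_N^2\ge0$.
\end{proof}

\begin{lemma}\label{edge}
\begin{enumerate}
\item[(i)] Let $C$ be a smooth plate and $L>0$. There is $\rho_0>0$ such that,
for $0<\dist(X,\Gamma)<\rho_0$, the matrix $D^2U_C(X)$ is Lorentzian and its
eigenvalues have modulus larger than $L$. If $C_0,C_1$ are smooth, the same
$\rho_0$ can be used for all the plates $(1-t)C_0+tC_1$, $0\le t\le1$.
\item[(ii)] Let $B'$ be the closed unit ball of $\R^n$. There is $c>0$ such
that, at every point $X$ off the rim, $D^2U_{B'}(X)$ is Lorentzian and its
eigenvalues have modulus at least $c(1+|X|)^{-N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U=U_C$ and let $\mathbf n$ be the outer normal of $C$ in $\R^n$. The
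divergence theorem gives, for $X\notin\Gamma$,
\begin{equation}\label{hess}
U_{ij}(X)=\frac1\omega\int_\Gamma\frac{\mathbf n_i(z)\,(X-z)_j}{|X-z|^N}\,
d\sigma(z),\qquad i\le n,\ j\le N.
\end{equation}
The entry $U_{NN}$ is determined by the vanishing of the trace.

(i) Put the point of $\Gamma$ nearest to $X$ at the origin, with
$\mathbf n(0)=e_1$. Then $X=\rho(e_1\cos\theta+e_N\sin\theta)$, where
$\rho=\dist(X,\Gamma)$. In a fixed neighbourhood of $0$, the rim is a graph
$z_1=-\frac12\sum\varkappa_is_i^2+O(|s|^3)$ over $s=(z_2,\dots,z_n)$, with
$\varkappa_i>0$. With $d=(\rho^2+|s|^2)^{1/2}$, we have
\begin{gather*}
\mathbf n\,d\sigma=\Big(e_1+\sum\varkappa_is_ie_i+O(d^2)\Big)ds,\\
X-z=(\rho\cos\theta+O(d^2),\,-s,\,\rho\sin\theta),\qquad |X-z|=d\,(1+O(d)).
\end{gather*}
The rest of $\Gamma$ contributes $O(1)$ to \eqref{hess}. Let
$\ell=\log(1/\rho)$. Integration in $s\in\R^{N-2}$ shows that the blocks of
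$D^2U$ on $\mathrm{span}(e_1,e_N)$ and on its orthogonal complement are
\[
\frac{c_1}{\rho}
\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}
+O(\ell)
\qquad\text{and}\qquad -c_2\,\ell\,\diag(\varkappa_i)+O(1),
\]
with $c_1,c_2>0$ depending only on $N$. The mixed block is $O(\ell)$. For $N=2$
only the first block is present.

For small $\rho$, the first block has one eigenvalue of each sign, and its
inverse is $O(\rho)$. Its Schur complement is therefore
$-c_2\ell\diag(\varkappa_i)+O(1)$, which is negative definite. The same
expansions hold for $D^2U\pm LI$, so both these matrices are Lorentzian. This is
the claim. The constants are uniform along $(1-t)C_0+tC_1$, since the rims form
a smooth compact family with positive curvatures.

(ii) By rotation, assume $X=re_1+ye_N$. Here $\mathbf n(z)=z$. Let
$dm=\omega^{-1}|X-z|^{-N}d\sigma$ on $\Gamma$, and $m_j=\int z_1^j\,dm$. By
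\eqref{hess}, each $e_i$ with $2\le i\le n$ is an eigenvector, with eigenvalue
$-\int z_i^2\,dm<0$. The remaining block is
\[
\begin{pmatrix}rm_1-m_2&ym_1\\ ym_1&m_0-rm_1\end{pmatrix}.
\]
On $\Gamma=S^{N-2}$ we have $-\Delta_\Gamma z_1=(N-2)z_1$. Integration by parts
against $|X-z|^{2-N}$ gives $\int z_1|X-z|^2\,dm=r(m_0-m_2)$; for $N=2$ both
sides are zero. Equivalently,
\[
(1+r^2+y^2)\,m_1=r(m_0+m_2).
\]
The determinant of the block is thus $m_1^2-m_0m_2$, which is negative by the
Cauchy--Schwarz inequality. So $D^2U$ is Lorentzian off $\Gamma$. The lower
bound follows from (i), from compactness, and from the expansion
$D^2U=|B'|\,D^2E+O(|X|^{-N-1})$ at infinity.
\end{proof}

\begin{lemma}\label{closed}
In the situation of Lemma \ref{cpt}, suppose that the plates $C_j$ are smooth
and the solutions $(\Omega_j,u_j)$ are Lorentzian. Then $(\Omega,u)$ is
Lorentzian.
\end{lemma}

\begin{proof}
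All principal curvatures are positive on some nonempty open part of
$\partial\Omega$. By \eqref{bd}, there is a ball $B=B(X_0,r)$ with
$\overline B\subset\Omega\setminus\R^n$ and $\det D^2u\ne0$ on $\overline B$.
For large $j$ and a constant $A>0$, consider
\[
\Psi_j=\log|\det D^2u_j|-A\,|X-X_0|^{-N}
\quad\text{on }\overline\Omega_j\setminus(B\cup\Gamma_j).
\]
By Lemma \ref{GW}, $\Delta\Psi_j<0$ in the interior of this set, including on
$C_j^\circ$. By Lemma \ref{edge}(i), $\Psi_j\to+\infty$ at $\Gamma_j$. On
$\partial\Omega_j$, formula \eqref{bd} gives
\[
\partial_\nu\log|\det D^2u_j|
=-\sum_i(\kappa_i+H)-\frac{|\kappa|^2+H^2}{H}\ge-(N+2)H.
\]
By \eqref{conv}, $H$ is bounded uniformly in $j$. By convexity,
$(X-X_0)\cdot\nu\ge r$ on $\partial\Omega_j$. So we can choose $A$, independent
of $j$, such that $\partial_\nu\Psi_j>0$ on $\partial\Omega_j$.

The minimum of $\Psi_j$ is then attained on $\partial B$, where $\Psi_j$ is
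bounded below uniformly in $j$. Thus $|\det D^2u_j|\ge c>0$ on
$\overline\Omega_j\setminus\Gamma_j$ for large $j$. At each point of
$\overline\Omega\setminus\Gamma$, the matrix $D^2u$ is therefore an invertible
limit of Lorentzian matrices, hence Lorentzian.
\end{proof}

\section{Main results}

Let $\Omega$ solve $QS(a\delta_C,k)$. Each vertical line through
$\Omega\cap\R^n$ meets $\partial\Omega$ at least twice, so
\begin{equation}\label{nec}
\frac ak\,|C|=|\partial\Omega|\ge2\,|\Omega\cap\R^n|>2\,|C|.
\end{equation}
Thus $a>2k$ is always necessary. The first theorem says when it is sufficient.

\begin{theorem}\label{T1}
Let $N\ge2$ and let $C$ be a plate. There is a number $b^*(C)\in[1,\infty)$ such
that $QS(a\delta_C,k)$ has a solution if and only if $a>2k\,b^*(C)$. Moreover,
\[
b^*(C)=1\quad\Longleftrightarrow\quad
\gamma(z)\le\tfrac32\ \text{ for every }z\in\Gamma.
\]
In particular, the condition $a>2k$ is necessary and sufficient for a segment in
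$\R^2$, and for a plate with $C^1$ rim in any dimension. In $\R^3$, it is
necessary and sufficient exactly when every corner of $C$ has angle at least
$2\pi/3$.
\end{theorem}

The second theorem holds for every plate, whatever its corners.

\begin{theorem}\label{T2}
Let $C$ be a plate and $a>2k\,b^*(C)$. The solution $(\Omega,u)$ of
$QS(a\delta_C,k)$ is unique. It is invariant under every isometry preserving
$C$, in particular under $y\mapsto-y$. The domain $\Omega$ is convex, and its
boundary is analytic with positive principal curvatures. Furthermore, $D^2u$ is
Lorentzian on $\overline\Omega\setminus\Gamma$, and $u(\cdot,0)$ has negative
definite Hessian in $C^\circ$.
\end{theorem}

\subsection{Proof of Theorem \ref{T1}}

We deduce the theorem from four propositions. The first keeps the free boundary
away from the plate.

\begin{proposition}\label{nocontact}
Let $C$ be a plate with $\gamma\le3/2$ on $\Gamma$, and let $b>1$. If
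$(C_j,b_j)\to(C,b)$ and $P(C_j,b_j)$ has a convex solution $\Omega_j$, then
\eqref{gap} holds.
\end{proposition}

\begin{proof}
Fix $p>q>0$ with $p-q>1$ and $p+q<b$. For large $j$, let $g_j$ be given by Lemma
\ref{key}. Let $0\le\zeta\in C_c^\infty(C^\circ)$. Its support lies in
$C_j^\circ$ for large $j$. If $g_j\le G$ on this support, Lemma \ref{key}(ii)
gives
\begin{equation}\label{test}
3pq\int G^{-1/2}\zeta\le\int G^{3/2}(\Delta\zeta)^-,
\end{equation}
where $t^-=\max(-t,0)$.

Let $h_j$ be the maximum of $y$ on $\overline\Omega_j$. Lemma \ref{key}(i) with
$X=(x,h_j)$ allows $G=ph_j$. So \eqref{test} implies $\liminf h_j>0$.

We claim that, for large $j$, the sets $\Omega_j\cap\R^n$ contain a fixed
neighbourhood of $C$ in $\R^n$. Otherwise, along a subsequence, there are points
$z_j\in\R^n\setminus\Omega_j$ converging to some $z\in C$. As $z_j\notin C_j$,
we have $z\in\Gamma$, and we may assume $z=0$. Since $\Omega_j$ is convex and
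symmetric, it misses the vertical line through $z_j$. Lemma \ref{key}(i) with
$X=(z_j,|x-z_j|)$ allows $G=2p|x-z_j|$. Letting $j\to\infty$ in \eqref{test}, we
obtain
\begin{equation}\label{test2}
\frac{3q}{4p}\int|x|^{-1/2}\zeta\le\int|x|^{3/2}(\Delta\zeta)^-
\qquad\text{for all }0\le\zeta\in C_c^\infty(C^\circ).
\end{equation}

Take $0\le\psi\in C_c^\infty(\Sigma_0)$ and
$0\le\vartheta\in C_c^\infty((-2,-1))$ with $\int\vartheta=1$. In polar
coordinates, set
\[
\zeta(r\theta)=r^{\frac12-n}\,\vartheta(\eps\log r)\,\psi(\theta).
\]
For small $\eps>0$, this function is supported in $C^\circ$. With $\Delta_S$ the
spherical Laplacian, we have on its support
\[
\Delta\zeta=r^{-\frac32-n}
\big[\vartheta(\eps\log r)(\Delta_S\psi+\Lambda\psi)+O(\eps)\big].
\]
Multiply \eqref{test2} by $\eps$, take $\eps\log r$ as a new variable, and let
$\eps\to0$. This gives
\begin{equation}\label{test3}
\frac{3q}{4p}\int_{\Sigma_0}\psi\le\int_{\Sigma_0}(\Delta_S\psi+\Lambda\psi)^-.
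\end{equation}

For $n=1$ we have $\Delta_S=0$, and $\psi=1$ is already a contradiction. For
$n\ge2$, let $\psi_1>0$ be the first eigenfunction of $\Sigma_0$, which vanishes
continuously on the boundary. Given $\tau>0$, choose a smooth convex function
$\beta$, vanishing near $0$, with $0\le\beta'\le1$ and $\beta(t)\ge t-\tau$.
Then $\psi=\beta(\psi_1)$ is admissible. Since $\lambda(0)\le\Lambda$,
\[
\Delta_S\psi+\Lambda\psi\ge-\lambda(0)\psi_1+\Lambda(\psi_1-\tau)
\ge-\Lambda\tau.
\]
As $\tau\to0$, \eqref{test3} yields $\int\psi_1\le0$. This contradiction proves
the claim.

The convex sets $\Omega_j\cap\R^n$ contain a fixed ball of $\R^n$ and have
bounded measure by \eqref{nec}. So they are uniformly bounded. By symmetry and
convexity, $\overline\Omega_j$ contains two points $(x_j,\pm h_j)$ with $(x_j)$
bounded. The convex hull of these points and of $\Omega_j\cap\R^n$ contains a
fixed neighbourhood of $C$ in $\R^N$.
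\end{proof}

\begin{proposition}\label{smooth}
If $C$ is a smooth plate and $b>1$, then $P(C,b)$ has a Lorentzian solution.
\end{proposition}

\begin{proof}
The unit ball of $\R^N$ solves $QS(\mu,1)$ when $\mu$ is the point mass $\omega$
at the origin, and then $u-E*\mu$ is constant. Let $\mu_\eps$ be the multiple of
$\delta_{\eps B'}$ with mass $\omega$. For small $\eps$, Lemma \ref{pert} gives
a convex solution of $QS(\mu_\eps,1)$ close to the ball, with
\[
D^2u_\eps(X)=\frac{\omega}{|B'|}\,\eps^{-N}D^2U_{B'}(X/\eps)+o(1)
\]
uniformly. By Lemma \ref{edge}(ii), the first term is Lorentzian, with
eigenvalues of modulus at least $c'(\eps+|X|)^{-N}$. So this solution is
Lorentzian for small $\eps$. After a dilation, $P(B',b_0)$ has a Lorentzian
solution for some $b_0>1$.

Let $C_t=(1-t)B'+tC$ and $b_t=(1-t)b_0+tb$. The plates $C_t$ are smooth and
$b_t>1$. Let $J$ be the set of $t\in[0,1]$ for which $P(C_t,b_t)$ has a
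Lorentzian solution. It contains $0$. It is closed by Proposition
\ref{nocontact} (here $\gamma=1$) and Lemmas \ref{cpt} and \ref{closed}.

To see that $J$ is open, let $t_j\to t\in J$. Lemma \ref{pert} gives solutions
$(\Omega_j,u_j)$ for large $j$. They are convex, because the limit domain has
positive principal curvatures. The matrices $D^2u_j-2b_{t_j}D^2U_{C_{t_j}}$ are
uniformly bounded. By Lemma \ref{edge}(i), $D^2u_j$ is Lorentzian within a fixed
distance of the rim of $C_{t_j}$. On the rest of $\overline\Omega_j$, it is
Lorentzian for large $j$ by uniform convergence. Hence $J=[0,1]$.
\end{proof}

For an arbitrary plate $C$, choose smooth plates $C_j\supset C$ converging to
$C$. For $b>1$, let $\Omega_j(b)$ be the solution of $P(C_j,b)$.

\begin{proposition}\label{thr}
For $b>1$, the problem $P(C,b)$ has a solution if and only if the domains
$\Omega_j(b)$ satisfy \eqref{gap}. This solution is then Lorentzian. The set of
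all $b>0$ for which $P(C,b)$ has a solution is an interval $(b^*(C),\infty)$
with $1\le b^*(C)<\infty$.
\end{proposition}

\begin{proof}
A solution of $P(C,b)$ lies in every $\Omega_j(b)$ by Lemma \ref{comp}, and this
gives \eqref{gap}. Conversely, \eqref{gap} yields a Lorentzian solution by
Lemmas \ref{cpt} and \ref{closed}, and it is the only solution.

Let $I$ be the set of $b$ for which a solution exists. By \eqref{nec},
$I\subset(1,\infty)$. The domains $\Omega_j(b)$ increase with $b$, so $b\in I$
implies $[b,\infty)\subset I$. Since solutions are convex, $I$ is open by Lemma
\ref{pert}. Finally, apply Lemma \ref{pert} to the unit ball and to the
multiples of $\delta_{\eps C}$ with mass $\omega$. After a dilation, this shows
that $I$ is nonempty.
\end{proof}

Propositions \ref{nocontact} and \ref{thr} show that $b^*(C)=1$ when
$\gamma\le3/2$ on $\Gamma$. The converse, which completes the proof of Theorem
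\ref{T1}, is the next statement.

\begin{proposition}\label{corner}
If $\gamma(z)>3/2$ for some $z\in\Gamma$, then $b^*(C)>1$.
\end{proposition}

\begin{proof}
Here $n\ge2$. Assume $z=0$, and let $K\supset C$ be the closed convex cone
generated by $\Sigma_0$. We have $\lambda(0)>\Lambda$. Since $\Sigma_0$ is
Lipschitz, a small enough neighbourhood of $\overline\Sigma_0$ in the sphere
still has first eigenvalue larger than $\Lambda$. Let $\psi>0$ be its first
eigenfunction.

Choose $\eta$ smooth, positive and homogeneous of degree $1$ on
$\R^n\setminus\{0\}$, with $\eta=\psi^{2/3}$ near $\overline\Sigma_0$ on the
sphere. Put $\eta(0)=0$. Then $\Delta(\eta^{3/2})<0$ on $K\setminus\{0\}$. By
\eqref{id} and homogeneity, there is $\sigma>0$ such that
\[
2\eta\Delta\eta+|\nabla\eta|^2\le-5\sigma\quad\text{on }K\setminus\{0\}.
\]

For small $\eps>0$, let $s=\eps\eta(x)-|y|$ and consider the open cone
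$W=\{s>0\}$. On $\overline W$, define $V(0)=0$ and
\[
V=A_1s+\tfrac12A_2s^2,\qquad
A_1=1-\frac{\eps^2}{2}\big(|\nabla\eta|^2+\sigma\big),\qquad
A_2=-\eps\Big(\Delta\eta+\frac\sigma\eta\Big).
\]
This function is continuous, homogeneous of degree $1$, positive in $W$ and zero
on $\partial W$. By homogeneity it is enough to compute for $|x|=1$, where
$s=O(\eps)$. For $\eps$ small, we find
\begin{align*}
\Delta V&=\eps\Delta\eta+A_2+O(\eps^3)=-\eps\sigma/\eta+O(\eps^3)<0
&&\text{in }W\cap\{y\ne0\},\\
|\nabla V|&=A_1\sqrt{1+\eps^2|\nabla\eta|^2}
=1-\tfrac12\sigma\eps^2+O(\eps^4)<1
&&\text{on }\partial W\setminus\{0\}.
\end{align*}
Moreover,
\[
-V_y(x,0^+)=A_1+\eps\eta A_2
=1-\frac{\eps^2}{2}\big(2\eta\Delta\eta+|\nabla\eta|^2+3\sigma\big).
\]
This quantity is positive for all $x\ne0$, and it is at least
$b:=1+\sigma\eps^2$ on $K\setminus\{0\}$. Hence $-\Delta V\ge2b\,\delta_K$ in
$W$.

Suppose that $P(C,b)$ has a solution $(\Omega,u)$. Fix $e\in K\setminus\{0\}$.
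Since $e\in W$, we have $\overline\Omega\subset W-te$ for large $t$. This
inclusion fails for $t=0$, because $0\in\Omega\setminus W$. Let $t\ge0$ be the
largest value for which it fails. As $W$ is the interior of its closure,
$\Omega\subset W-te$, and the two boundaries have a common point $X_0$.

The complement of $W$ contains a solid double cone around the $y$-axis. So no
ball contained in $W$ has the origin on its boundary. Since $\Omega$ has an
interior tangent ball at $X_0$, it follows that $X_0+te\ne0$.

We have $C\subset K\subset K-te$. So $V(\cdot+te)-u$ is superharmonic in
$\Omega$. It is nonnegative on $\partial\Omega$, hence in $\Omega$, and it
vanishes at $X_0$. Differentiating along the inner normal gives
$|\nabla V(X_0+te)|\ge1$, a contradiction. Therefore
$b^*(C)\ge1+\sigma\eps^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Uniqueness and symmetry follow from Lemma \ref{comp}, and analyticity from (R).
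By Proposition \ref{thr} the solution is Lorentzian. So $\Omega$ is convex, and
its principal curvatures are positive by \eqref{bd}.

It remains to study $u(\cdot,0)$, with the normalization $k=1$. Since
$|\partial_yU_C|\le1/2$, the harmonic function $u_y$ is bounded in
$\Omega\cap\{y>0\}$. Its boundary values are $-b$ on $C^\circ$, zero on
$(\Omega\cap\R^n)\setminus C$, and at least $-1$ on $\partial\Omega$. The rim
has finite $(N-2)$-dimensional measure, so it is polar. The maximum principle
gives $u_y\ge-b$, and hence $u_{yy}(x,0^+)\ge0$ on $C^\circ$.

On $C^\circ$ we also have $u_{yx_i}=0$. So $u_{yy}$ is an eigenvalue of the
Lorentzian matrix $D^2u$, necessarily the positive one. The complementary block
$D_x^2u$ is therefore negative definite. \qed

\section{Final remarks}

\begin{remark}
For a convex polygon $C$ in $\R^3$, the threshold $b^*(C)$ depends only on the
smallest angle, and it is a nonincreasing function of that angle.

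Indeed, suppose that the smallest angle of a convex polygon $C'$ is at most that
of $C$, and let $b>b^*(C')$. Each vertex $z$ of $C$ belongs to a small similar
copy of $C'$ contained in $C$. The solution for this copy is a neighbourhood of
$z$, and it lies in every $\Omega_j(b)$ by Lemma \ref{comp}. By convexity,
\eqref{gap} holds. Hence $b^*(C)\le b^*(C')$.

By Theorem \ref{T1}, this function of the angle equals $1$ exactly on
$[2\pi/3,\pi)$. We have not determined its values below $2\pi/3$.
\end{remark}

\begin{remark}
Seen as a degenerate convex body of $\R^N$, a plate has perimeter $2|C|$. So
$a>2k$ is the mass criterion of \cite{ba2}, written for the measure $a\delta_C$.
In the counterexample of \cite{bkm}, that criterion fails because the source is
unevenly distributed. Proposition \ref{corner} gives a different obstruction,
which is local and geometric, and occurs with a constant density. A square plate
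in $\R^3$ is an example.
\end{remark}

\begin{remark}
For $C=[-1,1]\times\{0\}\subset\R^2$ and every $a>2k$, the solution is bounded
by an analytic curve of positive curvature and length $2a/k$, symmetric about
both axes. For $2k<a<\pi k$, this length is less than $2\pi$. In that range the
solution does not contain the unit disc, so it lies outside the class of domains
used in the proof of \cite[Proposition 3.2]{ba}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ba} M. Barkatou, \emph{Quelques propri\'et\'es qualitatives pour le
probl\`eme de surfaces de quadrature dans le plan}, arXiv:2004.11955 (2020).

\bibitem{ba2} M. Barkatou, \emph{Necessary and sufficient condition of existence
for the quadrature surfaces free boundary problem}, J. Math. Res. 2 (2010),
no.~4, 93--99.

\bibitem{bk} M. Barkatou and S. Khatmi, \emph{Existence of quadrature surfaces
for uniform density supported by a segment}, Applied Sciences 10 (2008), 38--47.

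\bibitem{bkm} M. Barkatou, S. Khatmi and M. El Morsalani, \emph{Integral
obstructions and constant-data symmetry breaking for Laplace and Navier free
boundaries}, arXiv:2604.00376, version of December 2026.

\bibitem{ca} L. A. Caffarelli, \emph{A Harnack inequality approach to the
regularity of free boundaries. Part I: Lipschitz free boundaries are
$C^{1,\alpha}$}, Rev. Mat. Iberoamericana 3 (1987), 139--162.

\bibitem{ds} D. De Silva, \emph{Free boundary regularity for a problem with
right hand side}, Interfaces Free Bound. 13 (2011), 223--238.

\bibitem{fmw} M. M. Fall, I. A. Minlend and T. Weth, \emph{The Schiffer problem
on the cylinder and on the 2-sphere}, preprint (2023).

\bibitem{gw} S. Gleason and T. Wolff, \emph{Lewy's harmonic gradient maps in
higher dimensions}, Comm. Partial Differential Equations 16 (1991), 1925--1968.

\bibitem{gs} B. Gustafsson and H. Shahgholian, \emph{Existence and geometric
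properties of solutions of a free boundary problem in potential theory},
J. Reine Angew. Math. 473 (1996), 137--179.

\bibitem{il} H. Ishii and P.-L. Lions, \emph{Viscosity solutions of fully
nonlinear second-order elliptic partial differential equations}, J. Differential
Equations 83 (1990), 26--78.

\bibitem{kn} D. Kinderlehrer and L. Nirenberg, \emph{Regularity in free boundary
problems}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 4 (1977), 373--391.

\bibitem{ku} T. Kulczycki, \emph{On concavity of solutions of the Dirichlet
problem for the equation $(-\Delta)^{1/2}\varphi=1$ in convex planar regions},
J. Eur. Math. Soc. 19 (2017), 1361--1420.

\bibitem{ls} J. Li and S. Shi, \emph{Strict concavity of the torsion function
for the restricted half-Laplacian in bounded convex domains}, arXiv:2608.19586
(2026).

\bibitem{on} M. Onodera, \emph{Geometric flows for quadrature identities},
Math. Ann. 361 (2015), 77--106.

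\bibitem{sh} H. Shahgholian, \emph{Quadrature surfaces as free boundaries},
Ark. Mat. 32 (1994), 475--492.

\end{thebibliography}
\end{document}
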